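# The Price of Determinism in Linear Arm Identification With Strongly-Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A strongly-adaptive adversary, in the sense of Sridhar and Devadas, sees every pull and reward of a stage and then rewrites an $\epsilon$ fraction of the rewards. Since nothing about the stage is hidden from it, randomizing the pulls appears pointless. We ask whether it is. For $d$ unstructured arms and $R\le d$ stages, a fixed schedule attains the optimal error $\Theta(\epsilon d/R)$. For arms with linear rewards in dimension $d$, we prove that the optimal error of deterministic algorithms is $\epsilon d/\sqrt R$, up to a factor $d^{o(1)}$. The lower bound needs at most $d^2$ arms and holds against fully adaptive algorithms. It also holds for random schedules that the adversary can read in advance. On the same arms, an adaptive algorithm that tosses fresh public coins has error $\tilde O(\epsilon(\sqrt d+d/R))$. Determinism therefore squares the number of stages, up to $d^{o(1)}$. The proof uses a cascade of expanders to make almost any chosen arm the best one without any stage noticing.**

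***Index Terms*—Linear bandits, best arm identification, strongly-adaptive adversaries, randomization, expander graphs.**

## I. Introduction

In best arm identification, a learner samples several alternatives, called arms, and must then name one whose mean reward is nearly the largest [2]. The arms often share structure. The delay of a route, for example, is the sum of the delays of its links. Linear bandits capture this by giving each arm a known vector in $\mathbb R^d$, with the mean reward an unknown linear function of that vector [3].

In a distributed deployment, samples are requested in *stages*, and each stage costs a round of communication. Sridhar and Devadas [1] introduced an adversary suited to this setting. It inspects a whole stage and then corrupts an $\epsilon$ fraction of its samples. Their main algorithm makes no random choices outside its estimation subroutine, and they point out that its guarantee survives the exposure of its internal randomness.

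We ask whether this property is free: *can an algorithm gain anything from randomness against an adversary that sees each pull before it acts?* For the unstructured arms of [1], the worst-case error improves by at most a constant factor. For linear arms, it can improve by a polynomial factor.

Table I gives the optimal worst-case error, meaning the gap between the best mean and the mean of the returned arm. Our main results are the lower bounds in the first two rows of the last column.

**Table I.** Optimal error with $R\le d$ stages, at most $d^2$ arms, and small $\epsilon$.

| Algorithm | $d$ unstructured arms | Linear arms in $\mathbb R^d$ |
|---|---|---|
| Deterministic, adaptive | $\Theta(\epsilon d/R)$ | $\epsilon d^{1-o(1)}/\sqrt R$ |
| Random schedule, published in advance | $\Theta(\epsilon d/R)$ | $\epsilon d^{1-o(1)}/\sqrt R$ |
| Randomized, adaptive | $\Theta(\epsilon d/R)$ | $\tilde\Theta(\epsilon(\sqrt d+d/R))$ |

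### A. Related Work

*a) Adversaries That Move First:* In the model of Lykouris et al. [4], rewards are corrupted before the arm is chosen. Randomness helps there because it conceals the next pull. Zhong et al. [5] use this for best arm identification. For linear bandits with total corruption $C$, Liu et al. [6] show that the added regret is of order $\sqrt d\,C$ with randomization and $dC$ without it. Their separation rests on the fact that the adversary can predict the pulls of a deterministic learner. Our adversary is simply shown the pulls.

*b) Adversaries That Move Second:* When the adversary sees the chosen arm and has one budget for the whole run, that separation disappears. The added regret is of order $dC$ for all algorithms [7], and a deterministic algorithm attains this [8]. Di and Gu [9] treat adversarially varying rewards. These works have no per-stage budget.

The closest work is [1], which bounds the rank of the returned arm among unstructured arms. We are not aware of an earlier separation between deterministic and randomized algorithms, in the error of the returned arm, for its adversary.

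*c) Contamination and Misspecification:* Altschuler et al. [10] and Charisopoulos et al. [11] let each sample be contaminated with a small probability, so the adversary cannot concentrate on a few arms. If every mean may be shifted by $\epsilon$, Lattimore et al. [12] show that a fixed design has error $O(\epsilon\sqrt d)$, which is essentially optimal. Our results imply that reaching this error against a strongly-adaptive adversary takes $\tilde\Theta(\sqrt d)$ stages with randomness and $d^{1-o(1)}$ stages without it.

*d) Comparison of Techniques:* Polynomial gaps between deterministic and randomized algorithms are known for recovery and optimization from linear measurements [13], [14]. Those bounds count measurements, whereas one stage may measure every arm.

Our lower bound uses the unique-neighbor property familiar from expander codes [15]. The additional ingredient is a cascade of such graphs with growing degrees. Our randomized algorithm combines the idea of precision sampling [16], multiplicative weights [17], and the comparison of an arm's estimates across stages from [1].

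### B. Paper Overview

Section II gives the model and a naïve algorithm for unstructured arms. Section III proves the lower bounds. Section IV gives a deterministic and a randomized algorithm that nearly match them. Section V lists the remaining gaps. The hard set of arms is constructed in Appendix A.

## II. Model and Preliminaries

### A. Linear Arm Identification in Stages

The arms form a known set $X\subset\mathbb R^d$ of size $K$. Pulls are independent, and a pull of $x$ has mean $\mu(x)=\langle x,\theta\rangle$ for an unknown $\theta$. Unstructured arms are the case where $X$ is the standard basis. There are at most $R$ stages, and stage $t$ proceeds as follows.

1) The algorithm chooses $n_t$ pulls, and their rewards are drawn.
2) The adversary replaces up to $\lfloor\epsilon n_t\rfloor$ rewards by arbitrary numbers. It knows the instance, the algorithm, and all pulls, rewards and coin tosses so far, including those of this stage.
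3) The algorithm receives the resulting rewards.

The algorithm then returns an arm $\hat x$. Its **error** is $\max_x\mu(x)-\mu(\hat x)$.

In [1], communication is limited by requiring an elimination after each stage. We count stages directly and allow any pulls. Our lower bounds therefore also cover elimination algorithms with $R$ stages.

The **allocation** $w_t(x)$ is the fraction of the pulls in stage $t$ that go to $x$. For a nonnegative measure $w$ and a function $f$ on the arms, write
$$\|f\|_w=\sum_x w(x)|f(x)|.$$
We also write $\mu_v(x)=\langle x,v\rangle$.

### B. Assumptions

1) **Bounded Rewards:** Uncorrupted rewards lie in $[-1,1]$.
2) **Known Budget:** The algorithm knows $\epsilon\in(0,1)$.
3) **Nontrivial Stages:** Every stage has $\epsilon n_t\ge\log_2(16R)$.

Assumption 3 excludes stages so small that rounding disarms the adversary. We place no upper limit on the number of samples.

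We use one form of the Chernoff bound [18, Theorem 4.4]. If $Z$ is a sum of independent indicators, then
$$\Pr[Z\ge a]\le2^{-a}\qquad\text{for all }a\ge6\,\mathbb EZ.\tag{1}$$

**Lemma 1.** *Fix at most $R$ stages with allocations $w_t$, and let $\|f\|_{w_t}\le\epsilon/6$ for all $t$. Mark each pull of each arm $x$ independently with probability at most $|f(x)|$. With probability at least $15/16$, every stage $t$ has at most $\lfloor\epsilon n_t\rfloor$ marks.*

*Proof.* By (1), stage $t$ fails with probability at most $2^{-\epsilon n_t}\le1/(16R)$. □

### C. A Naïve Algorithm

To **measure** a list of arms $y_1,\dots,y_b$, spend one stage pulling each entry $n$ times. Clip the rewards to $[-1,1]$, and let $g_j$ be the average for entry $j$. An algorithm that forms at most $P$ averages in total uses $n=\lceil2\epsilon^{-2}\ln(16RP/\delta)\rceil$, which satisfies Assumption 3. Put $\eta=3\epsilon$.

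**Lemma 2.** *With probability at least $1-\delta/3$, every measurement satisfies $\sum_{j\le b}|g_j-\mu(y_j)|\le\eta b$.*

*Proof.* By Hoeffding's inequality and a union bound, all uncorrupted averages are within $\epsilon$ of their means with this probability. Each of the at most $\epsilon bn$ replacements moves one average by at most $2/n$. □

For $R\le K$, the naïve algorithm splits the arms into $R$ balanced groups, measures each group, and returns the arm with the largest average. By Lemma 2, its error is at most $6\epsilon\lceil K/R\rceil$. Proposition 1 below shows that, for unstructured arms, randomness and adaptivity improve on this by at most a constant factor.

## III. Impossibility Results

One might expect a good design to replace $K$ by $d$ in the naïve bound. We show that no deterministic algorithm does so. Throughout this section, $d$ exceeds an absolute constant, $1\le R\le d$, and
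$$B=\left\lceil\exp\sqrt{\ln d\,\ln\ln d}\,\right\rceil=d^{o(1)}.$$

**Lemma 3.** *There is a set $X\subset\mathbb R^{d-1}$ with $100\le|X|<d^2$ that has the following properties.*

*(i) Every $x\in X$ has $\|x\|_1\le B$.*

*(ii) For every $x\in X$ there is a vector $u_x$ with $\langle x,u_x\rangle=1$ and $0\le\langle y,u_x\rangle\le1/10$ for all other $y\in X$.*

*(iii) Let $w_1,\dots,w_R$ be any nonnegative measures on $X$ of mass at most 1. For at least 99% of the arms $x$, there is a vector $v$ with $\|v\|_\infty\le3$ such that*
$$\mu_v(x)=1,\qquad|\mu_v(y)|\le\tfrac12\ \ (y\ne x),\qquad\|\mu_v\|_{w_t}\le\frac{B^5\sqrt R}{d}\ \ (t\le R).$$

The proof is in Appendix A. The idea is as follows. Each arm averages $k$ random coordinates, and we make $x$ the best arm by raising its coordinates. A stage spread over all arms sees an effect of about $k/d$. A stage that targets $d/R$ coordinates, but gives no single arm much weight, sees about $R/(kd)$. The choice $k\approx\sqrt R$ balances the two.

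The obstacle is the set of heavily pulled arms, on which the effect must be cancelled exactly. We cancel it with an extra layer of coordinates. The algorithm can monitor that layer too, but only well enough to protect a small fraction of the heavy arms. Those arms are passed to a further layer of higher degree, and so on.

**Theorem 1.** *Let $X$ be as in Lemma 3. For every deterministic algorithm with $R$ stages, there are an instance and an adversary for which, with probability at least $15/16$, the error is at least*
$$\min\left\{\frac12,\ \frac{\epsilon d}{12B^5\sqrt R}\right\}.$$
*In this instance, the best arm exceeds every other arm by at least this amount.*

*Proof.* Run the algorithm with every reward reported as 0. This determines allocations $w_1,\dots,w_R$ and an output $\hat x$. (Unused stages get the zero measure.) Choose $x\ne\hat x$ and $v$ as in Lemma 3(iii), and put
$$\Delta=\min\left\{1,\frac{\epsilon d}{6B^5\sqrt R}\right\},\qquad\theta=\Delta v.$$

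Let each arm $y$ pay $\operatorname{sign}\mu(y)$ with probability $|\mu(y)|$, and 0 otherwise. The adversary replaces every nonzero reward by 0 whenever its budget allows.

We have $\|\mu\|_{w_t}\le\epsilon/6$ for all $t$. By Lemma 1, with probability at least $15/16$ the algorithm sees only zeros, follows the run above, and returns $\hat x$. Arm $x$ has mean $\Delta$, and every other arm has mean at most $\Delta/2$. □

This proof tailors the instance to the schedule. A natural countermeasure is to draw the schedule at random after the instance has been fixed. We say that an algorithm uses a **published schedule** if it draws all its pulls before the first stage and the adversary sees this draw. Its final decision may be arbitrary.

**Theorem 2.** *There is a set of at most $d^2$ arms in $\mathbb R^d$ with the following property. If $\epsilon\le d^{-2}$, then for every algorithm with a published schedule of $R$ stages, there are an instance and an adversary for which the error is at least $\epsilon d/(6B^5\sqrt R)$ with probability at least $2/5$. The instance does not depend on the draw of the schedule.*

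*Proof.* Let $\Delta=\epsilon d/(6B^5\sqrt R)$, so that $\Delta\le1/(6B^5d)$. Take $X$ from Lemma 3 and add the arm $x_0=e_d$, whose mean is a free parameter. All rewards are $\pm1$.

Draw three objects independently and uniformly: an arm $x\in X$, a sign $\zeta$, and a point $\xi$ of the cube $[-\frac1{20B},\frac1{20B}]^{d-1}$. Set
$$\mu(y)=\langle y,\xi+u_x/2\rangle\ \ (y\in X),\qquad\mu(x_0)=\mu(x)+\zeta\Delta.$$
By (i) and (ii), $\mu(x)\in[0.45,0.55]$, and $|\mu(y)|\le0.1$ for the other $y\in X$. To have error below $\Delta$, the algorithm must return $x_0$ if $\zeta=1$ and $x$ if $\zeta=-1$.

The schedule is independent of $x$. Hence, with probability at least $0.99$, property (iii) supplies a vector $v$ for $x$ and the allocations restricted to $X$. Condition on such a schedule and such an $x$.

The adversary flips rewards independently so that each $y\in X$ appears to have mean $\mu(y)+\zeta\Delta\mu_v(y)$. A pull of $y$ is flipped with probability $\Delta|\mu_v(y)|/2$. By Lemma 1, the budget suffices with probability at least $15/16$.

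First ignore the budget, and put $\xi'=\xi+\zeta\Delta v$. Each $y\in X$ appears to have mean $\langle y,\xi'+u_x/2\rangle$. The mean of $x_0$ is $\langle x,\xi'+u_x/2\rangle$. So the algorithm's view depends on $(\xi,\zeta)$ only through $\xi'$.

The two conditional laws of $\xi'$ given $\zeta$ are uniform on translates of the cube. Their total variation distance is at most
$$\sum_j\frac{2\Delta|v_j|}{1/(10B)}\le60Bd\Delta\le0.01.$$
The algorithm therefore errs with conditional probability at least $0.495$.

Restoring the budget and removing the conditioning leaves probability at least $0.99\,(0.495-1/16)>2/5$. Some fixed triple $(x,\zeta,\xi)$ does at least as well for the adversary. □

For comparison, we record the limits that apply to all algorithms. They come from standard constructions (compare [7], [12]) and are proved in Appendix B.

**Proposition 1.** *For every randomized algorithm with $R$ stages, each of the following errors can be forced with probability at least $1/2$:*

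*(a) $\min\{1/2,\ \epsilon d/(48R)\}$, on $d$ unstructured arms;*

*(b) $\min\{1/2,\ \epsilon\sqrt d/96\}$, on a fixed set of at most $d^2$ arms in $\mathbb R^d$.*

## IV. Robust Algorithms

Both algorithms express every arm in terms of a short list of arms. The following lemma is proved in Appendix C.

**Lemma 4.** *Let $N=26d$. For every distribution $p$ on $X$, there are arms $y_1,\dots,y_N$, possibly repeated, and coefficients $a_j(x)$ such that, for all $x$ and $j$,*
$$x=\sum_ja_j(x)y_j,\qquad\sum_ja_j(x)^2\le1,\qquad\sum_{x'}p(x')|a_j(x')|\le\frac1{\sqrt d}.$$

### A. A Simple Deterministic Algorithm

**Algorithm 1** Split Design

1) Apply Lemma 4 with $p$ uniform.
2) Split the list into $R$ balanced groups and measure each group, obtaining $g_1,\dots,g_N$.
3) Return an arm maximizing $\hat\mu(x)=\sum_ja_j(x)g_j$.

**Theorem 3.** *For $R\le d$, Algorithm 1 has error at most $312\,\epsilon d/\sqrt R$ with probability at least $1-\delta$.*

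*Proof.* Let $r_j=g_j-\mu(y_j)$. Each group has at most $2N/R$ entries. On the event of Lemma 2, the restriction of $r$ to each group has $\ell_1$ norm at most $2\eta N/R$. Hence $\|r\|_2\le2\eta N/\sqrt R$. By Cauchy–Schwarz, $|\hat\mu(x)-\mu(x)|\le\|r\|_2$ for all $x$, and the error is at most twice this. □

Theorems 1 and 2 are thus tight up to $d^{o(1)}$.

### B. An Algorithm With Random Audits

The next algorithm first obtains estimates and only then decides how closely to check each one. The adversary sees the audits, but by that time it has committed to the estimates.

A failed audit does not eliminate an arm. Instead, it raises the weight of every arm whose estimate relied on the faulty entry. The next design then limits how much those arms depend, on average, on any single entry.

**Algorithm 2** Audited Design

Let $J=\lfloor\log_2N\rfloor+1$ and $M=\lfloor R/(J+1)\rfloor$. If $M=0$, run Algorithm 1 with one stage. Otherwise:

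1) Set $W(x)=1$ for all $x$.
2) For rounds $i=1,\dots,M$:
   - a) Apply Lemma 4 with $p$ proportional to $W$.
   - b) Measure the whole list, obtaining $g_j$. Set $\hat\mu_i(x)=\sum_ja_j(x)g_j$.
   - c) Draw a uniform permutation $\sigma$ of $\{1,\dots,N\}$.
   - d) For $h=0,\dots,J-1$, measure the entries with $2^h\le\sigma(j)<2^{h+1}$, obtaining $g'_j$.
   - e) Flag each $j$ with $|g_j-g'_j|>2\eta\sigma(j)$.
   - f) Multiply each $W(x)$ by $1+\sum_{j\text{ flagged}}|a_j(x)|$.
3) Return an arm maximizing $\hat\mu=\frac1M\sum_i\hat\mu_i$.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 2 has error*
$$O\left(\epsilon\sqrt d+\frac{\epsilon d\,\log(2d)\log(3K/\delta)}{R}\right).$$

*Proof.* If $M=0$, the claim follows from Theorem 3, so let $M\ge1$.

In a given round, write $r_j=g_j-\mu(y_j)$. Call the round *regular* if $\sum_j|r_j|\le\eta N$. Regularity is decided before $\sigma$ is drawn. In a regular round $i$, define
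$$Z_i(x)=\sum_j|a_j(x)|\,\mathbf 1\{3\eta\sigma(j)<|r_j|\},\qquad F_i=\#\{j:\eta\sigma(j)<|r_j|\}.$$
In other rounds, set both to 0. Let $\mathbb E_i$ denote expectation given everything before step (c) of round $i$, and put $z_i(x)=\mathbb E_iZ_i(x)$.

On the event of Lemma 2, every round is regular. Entry $j$ is audited in a group of at most $\sigma(j)$ entries, so $|g'_j-\mu(y_j)|\le\eta\sigma(j)$. Hence every entry counted in $Z_i$ is flagged, and every flagged entry is counted in $F_i$.

By Lemma 4, round $i$ multiplies the total weight by at most $1+F_i/\sqrt d$. Since $W(x)$ is at most the total weight, on this event we have
$$\sum_i\ln(1+Z_i(x))\le\ln K+\sum_iF_i/\sqrt d\qquad\text{for all }x.\tag{2}$$

*There are few flags.* In a regular round, $\mathbb E_iF_i\le\sum_j|r_j|/(\eta N)\le1$. The entries counted in $F_i$ have distinct positions $\sigma(j)$ that sum to at most $N$. Thus $F_i\le\sqrt{2N}<8\sqrt d$.

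Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E_i\exp(F_i/(8\sqrt d))\le\exp(1/(4\sqrt d))$. Multiplying over the rounds and applying Markov's inequality shows that, with probability at least $1-\delta/3$,
$$\sum_iF_i/\sqrt d\le2M/\sqrt d+8\ln(3/\delta).\tag{3}$$

*Affected arms gain weight.* Fix a regular round and an arm, and drop them from the notation. Let $\nu_j<N$ be the number of positive integers smaller than $|r_j|/(3\eta)$. The indicators in $Z$ are $\mathbf 1\{\sigma(j)\le\nu_j\}$. They are pairwise nonpositively correlated, because for $\nu_j\le\nu_{j'}$ both equal 1 with probability
$$\frac{\nu_j(\nu_{j'}-1)}{N(N-1)}\le\frac{\nu_j\nu_{j'}}{N^2}.$$

Since $|a_j|\le1$, we have $z\le1/3$ and $\mathbb EZ^2\le z+z^2$. By Cauchy–Schwarz,
$$z^2\le\mathbb E\Big[\frac Z{1+Z}\Big]\,\mathbb E[Z+Z^2]\le3z\,\mathbb E\Big[\frac Z{1+Z}\Big].$$
So $\mathbb E[1/(1+Z)]\le1-z/3\le e^{-z/3}$. This also holds in rounds that are not regular.

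It follows that $\prod_ie^{z_i(x)/3}/(1+Z_i(x))$ has mean at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
$$\tfrac13\sum_iz_i(x)\le\sum_i\ln(1+Z_i(x))+\ln(3K/\delta)\qquad\text{for all }x.\tag{4}$$

*The estimates are accurate on average.* Combining (2), (3) and (4) gives
$$\sum_iz_i(x)\le6M/\sqrt d+27\ln(3K/\delta).$$
In each round, $|r_j|\le3\eta(\nu_j+1)$ and $z_i(x)=\sum_j|a_j(x)|\nu_j/N$. Therefore
$$|\hat\mu_i(x)-\mu(x)|\le\sum_j|a_j(x)||r_j|\le3\eta\big(Nz_i(x)+\sqrt N\big).$$
Averaging over the rounds yields, for every $x$,
$$|\hat\mu(x)-\mu(x)|\le3\eta\left(\sqrt N+\frac{6N}{\sqrt d}+\frac{27N\ln(3K/\delta)}{M}\right).$$
The error is at most twice this bound, and $M\ge R/(2J+2)$. □

Solving the bounds of Theorems 1, 3 and 4 and Proposition 1(a) for $R$ gives the separation in terms of stages.

**Corollary 1.** *There is an absolute constant $c>0$ such that the following holds. Let $\Delta\le1/2$, and suppose that $\rho=\epsilon d/\Delta$ lies in $[1,c\sqrt d]$. Consider the number of stages needed for error below $\Delta$ with probability $3/4$, in the worst case over sets of at most $d^2$ arms in $\mathbb R^d$.*

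- *For randomized algorithms, it lies between $\Omega(\rho)$ and $O(\rho\log^2d)$.*
- *For deterministic algorithms, it lies between $\rho^2d^{-o(1)}$ and $O(\rho^2)$.*

## V. Discussion and Conclusions

*a) Future Work:* Three gaps remain. First, the factor $B^5$ makes the separation asymptotic, and we do not know whether it can be replaced by a constant. Second, Theorem 4 has a factor $\log K$ that Theorem 3 lacks, so it shows no advantage when the number of arms is exponential in $d$. Third, Theorem 2 covers only non-adaptive schedules. We leave open the case of an adaptive algorithm whose future coins are known to the adversary but independent of the instance.

*b) Contributions:* Up to $d^{o(1)}$, we determined the optimal deterministic error for linear arms against a strongly-adaptive adversary. Using $R$ stages divides the error by $R$ for unstructured arms, but only by $\sqrt R$ for linear arms. Fresh coins restore the factor $R$, up to logarithms and down to the level $\epsilon\sqrt d$, even though each coin is public as soon as it is tossed. Their value lies in making the adversary commit to its corruptions before it learns how they will be checked.

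## Appendix A: Proof of Lemma 3

### A. Parameters

Let $\lambda=\lceil3\log_2d\rceil$ and $D_\ell=B^{\ell+2}$. Let $L\ge0$ be the least integer with $D_L\ge\sqrt R$, and put $k=D_L$. Then $\sqrt R\le k\le B^2\sqrt R$. Define
$$m=\Big\lfloor\frac d{L+2}\Big\rfloor,\qquad s_\ell=\frac m{B^2D_\ell},\qquad\tau_\ell=(5\lambda)^\ell\,\frac{B^4R}m.$$

Since $R\le d$, we have $L\le\frac12\sqrt{\ln d/\ln\ln d}$. Consequently $(5\lambda)^L\le B^{1/2+o(1)}$, both $\lambda$ and $L+2$ are $B^{o(1)}$, and $m=d^{1-o(1)}$. We use these estimates for large $d$ without further comment. For example, they give $s_L\ge2$. The definitions also give
$$3^\ell k^2/m\le\tau_\ell,\qquad3^\ell/\tau_\ell\le1/\tau_0,\qquad R/\tau_0=m/B^4=s_0.\tag{5}$$

### B. The Graphs and the Arms

There are $m^2$ arms and $L+1$ layers, each with $m$ coordinates. In layer $\ell$, each arm sends $D=D_\ell$ edges to independent uniform coordinates of that layer.

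Within a layer, let $H(x,j)$ be the number of edges from arm $x$ to coordinate $j$. Let $e(A,U)$ count the edges from a set $A$ of arms to a set $U$ of coordinates. An edge out of $A$ is *shared in $A$* if another edge out of $A$ has the same endpoint.

Each layer has the following two properties with positive probability, and we fix graphs that have them.

**(P1)** For all $A$ and $U$, $\ e(A,U)\le\lambda(|A|+|U|)+6D|A||U|/m$.

**(P2)** If $|A|\le s_\ell$, then at most $2\lambda D|A|/B^2$ edges are shared in $A$.

For (P1), the count $e(A,U)$ is binomial with mean $D|A||U|/m$. By (1), a pair of nonempty sets fails with probability at most $d^{-3(|A|+|U|)}$. There are at most $d^{2(|A|+|U|)}$ pairs of the given sizes. The total failure probability is therefore at most $(d-1)^{-2}$.

For (P2), reveal the edges of $A$ one at a time. Each repeats an earlier endpoint with conditional probability at most $D|A|/m\le B^{-2}$. The number of repeats is thus dominated by a binomial of mean $D|A|/B^2$. By (1) and $D\ge B^2$, it reaches $\lambda D|A|/B^2$ with probability at most $d^{-3|A|}$. Summing over $A$ gives at most $1/(d-1)$. Finally, the number of shared edges is at most twice the number of repeats.

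We need two consequences of (P1). First, let $\alpha\ge0$ be a function on arms and $\beta\ge0$ a function on coordinates. Apply (P1) to $\{\alpha>a\}$ and $\{\beta>b\}$, and integrate over $0\le a<\|\alpha\|_\infty$ and $0\le b<\|\beta\|_\infty$. This gives
$$\sum_{x,j}\alpha(x)H(x,j)\beta(j)\le\lambda\|\alpha\|_1\|\beta\|_\infty+\lambda\|\alpha\|_\infty\|\beta\|_1+\frac{6D}m\|\alpha\|_1\|\beta\|_1.\tag{6}$$

**Fact 1.** *If $|U|\le m/100$, then at most $6\lambda|U|/D$ arms send $D/4$ or more edges into $U$.*

Indeed, the set $A$ of these arms satisfies $D|A|/4\le\lambda|A|+\lambda|U|+0.06\,D|A|$, and $\lambda\le D/100$.

The feature vector of arm $x$ has entry $H(x,j)/D_\ell$ at coordinate $j$ of layer $\ell$. We pad it with zeros to dimension $d-1$. Its $\ell_1$ norm is $L+1\le B$, which proves (i).

Let $u_x$ be the indicator vector of the neighbors of $x$ in layer $L$. Then $\langle x,u_x\rangle=1$. Applying (P2) to $\{x,y\}$ gives
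$$0\le\langle y,u_x\rangle\le4\lambda/B^2\qquad(y\ne x).\tag{7}$$
This proves (ii), and shows that the feature vectors are distinct.

For a vector $v$, let $|v|_*$ be the sum over the layers of the largest absolute entry of $v$ in that layer. It bounds both $\|v\|_\infty$ and $\max_x|\mu_v(x)|$.

### C. Cancelling on the Heavy Arms

Fix $w_1,\dots,w_R$. Let $S_0$ be the set of arms with $w_t(x)>\tau_0$ for some $t$. By (5), $|S_0|\le s_0$.

Call a nonnegative measure on the arms *$\ell$-light* if its mass is at most $3^\ell$ and each of its atoms is at most $\tau_\ell$.

**Fact 2.** *Let $w^\ell_1,\dots,w^\ell_R$ be $\ell$-light. In layer $\ell$, define the loads $b_t(j)=\sum_xw_t^\ell(x)H(x,j)$. Let $U$ be the set of coordinates with $b_t(j)>4\lambda\tau_\ell$ for some $t$. Then $|U|\le m/B^4$.*

*Proof.* Let $U_t$ be the set of such coordinates for one $t$. Apply (6) with $\alpha=w_t^\ell$ and $\beta=\mathbf 1_{U_t}$. By (5), $6\cdot3^\ell D/m\le\lambda\tau_\ell$, so
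$$4\lambda\tau_\ell|U_t|\le\lambda3^\ell+2\lambda\tau_\ell|U_t|.$$
Hence $|U_t|\le1/\tau_0$. Now sum over $t$. □

The next claim says that each layer shrinks, by a factor $B$, the bound on the number of arms where a function is required to vanish.

**Claim.** *For each $0\le\ell\le L$, there are a set $S_\ell\subseteq S_0$ with $|S_\ell|\le s_\ell$ and $\ell$-light measures $w_1^\ell,\dots,w_R^\ell$ with the following property. For every function $f$ on the arms that vanishes on $S_\ell$, there is a vector $\psi$ such that*
$$\|f+\mu_\psi\|_{w_t}\le\|f\|_{w_t^\ell}\ \text{ for all }t,\qquad|\psi|_*\le(3^\ell-1)\max_{S_0}|f|.$$
*A maximum over the empty set is taken to be 0.*

*Proof.* For $\ell=0$, let $w_t^0$ be the restriction of $w_t$ to the complement of $S_0$, and take $\psi=0$.

Assume the claim for some $\ell<L$. We work in layer $\ell$, with $D=D_\ell$ and with $b_t$ and $U$ as in Fact 2.

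*The new set.* Let $S_{\ell+1}$ consist of the arms of $S_\ell$ that have at least $D/4$ edges into $U$, or at least $D/4$ edges shared in $S_\ell$. By Facts 1 and 2 and (P2),
$$|S_{\ell+1}|\le\frac{6\lambda s_\ell}{B^2}+\frac{8\lambda s_\ell}{B^2}\le\frac{s_\ell}B=s_{\ell+1}.$$

*The correcting vectors.* For $x\in S_\ell\setminus S_{\ell+1}$, let $P_x$ be the set of coordinates outside $U$ that are endpoints of edges of $x$ not shared in $S_\ell$. These sets are disjoint, and $|P_x|\ge D/2$. Put $\phi_x=(D/|P_x|)\mathbf 1_{P_x}$. Its entries are at most 2, and
$$\mu_{\phi_x}(y)=\frac1{|P_x|}\sum_{j\in P_x}H(y,j).$$
This equals 1 at $y=x$ and 0 on the rest of $S_\ell$.

*The new measures.* For these arms $x$, define
$$c_t(x)=\|\mu_{\phi_x}\|_{w_t^\ell}=\frac1{|P_x|}\sum_{j\in P_x}b_t(j),$$
and set $c_t=0$ on all other arms. Since $P_x$ avoids $U$, we have $c_t(x)\le4\lambda\tau_\ell$. Since the sets $P_x$ are disjoint,
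$$\sum_xc_t(x)\le\frac2D\sum_jb_t(j)\le2\cdot3^\ell.$$
So $w_t^{\ell+1}=w_t^\ell+c_t$ is $(\ell+1)$-light.

*The correction.* Let $f$ vanish on $S_{\ell+1}$, and put $G=\max_{S_0}|f|$. Define
$$\psi'=-\sum_{x\in S_\ell\setminus S_{\ell+1}}f(x)\phi_x,\qquad f'=f+\mu_{\psi'}.$$
Then $f'$ vanishes on $S_\ell$. The triangle inequality gives $\|f'\|_{w_t^\ell}\le\|f\|_{w_t^{\ell+1}}$. The $\phi_x$ have disjoint supports, so $|\psi'|_*\le2G$, and hence $\max_{S_0}|f'|\le3G$.

Apply the induction hypothesis to $f'$ to obtain $\psi''$, and let $\psi=\psi'+\psi''$. Then
$$\|f+\mu_\psi\|_{w_t}=\|f'+\mu_{\psi''}\|_{w_t}\le\|f\|_{w_t^{\ell+1}},$$
and $|\psi|_*\le2G+3(3^\ell-1)G=(3^{\ell+1}-1)G$. □

### D. Planting the Best Arm

We now work in layer $L$. Let $b_t$ and $U$ be given by Fact 2 for the measures $w_t^L$. Let $Q$ be the union of $U$ and the neighbors of $S_L$. Then
$$|Q|\le m/B^4+ks_L=m/B^4+m/B^2\le m/100.$$

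Let $\tilde b_t$ equal $b_t$ outside $Q$ and 0 on $Q$. Then $\|\tilde b_t\|_\infty\le4\lambda\tau_L$ and $\|\tilde b_t\|_1\le3^Lk$. Define
$$A_t=\Big\{x:\sum_jH(x,j)\tilde b_t(j)>6\lambda^2\tau_L\Big\}.$$
Applying (6) with $\alpha=\mathbf 1_{A_t}$ and $\beta=\tilde b_t$, and then (5), gives
$$6\lambda^2\tau_L|A_t|\le4\lambda^2\tau_L|A_t|+\lambda3^Lk+6\tau_L|A_t|.$$
So $|A_t|\le k/\tau_0$, and $\sum_t|A_t|\le km/B^4\le m\sqrt d$.

Discard the arms in $S_0$, the arms in some $A_t$, and the arms with at least $k/4$ edges into $Q$. By Fact 1, there are at most $m$ arms of the last kind. In total we discard at most $2m+m\sqrt d\le m^2/100$ arms.

Let $x$ be any remaining arm. Let $P$ be its set of layer-$L$ neighbors outside $Q$, and put $f=\mu_{\mathbf 1_P}$. This function has four properties:

- $f(x)\ge3/4$, because fewer than $k/4$ edges of $x$ enter $Q$.
- $0\le f(y)\le4\lambda/B^2$ for $y\ne x$, by (7). In particular, this holds on $S_0$.
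- $f$ vanishes on $S_L$, because $Q$ contains the neighbors of $S_L$.
- $\|f\|_{w_t^L}=\frac1k\sum_{j\in P}b_t(j)\le6\lambda^2\tau_L/k$ for all $t$, because $x\notin A_t$.

Take $\psi$ from the Claim with $\ell=L$, and let $v'=\mathbf 1_P+\psi$. We have $|\psi|_*\le(3^L-1)\,4\lambda/B^2$ and $3^L\cdot4\lambda/B^2\le1/4$. Therefore
$$\mu_{v'}(x)\ge\tfrac12,\qquad|\mu_{v'}(y)|\le\tfrac14\ \ (y\ne x),\qquad|v'|_*\le\tfrac54.$$

Set $v=v'/\mu_{v'}(x)$. Then $\mu_v(x)=1$, $|\mu_v(y)|\le1/2$ for $y\neq x$, and $\|v\|_\infty\le3$. Finally, since $k\ge\sqrt R$,
$$\|\mu_v\|_{w_t}\le\frac{12\lambda^2(5\lambda)^LB^4R}{mk}\le\frac{B^{9/2+o(1)}\sqrt R}d\le\frac{B^5\sqrt R}d.$$
This proves (iii). □

## Appendix B: Proof of Proposition 1

In each case we give, for every arm $x$, a linear mean function $f_x$ with $f_x(x)=\Delta\le1$ and $0\le f_x\le\Delta/2$ elsewhere. We then check that, for any $R$ allocations, at least $3/4$ of the arms $x$ satisfy $\|f_x\|_{w_t}\le\epsilon/6$ for all $t$.

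This suffices. Draw $x$ uniformly and condition on the algorithm's coins. Use the rewards and the adversary from the proof of Theorem 1. The error is then at least $\Delta/2$ with probability at least $(3/4-1/K)(15/16)\ge1/2$. Averaging gives one fixed $x$ for which the same holds.

(a) Let $\Delta=\min\{1,\epsilon d/(24R)\}$ and $f_x=\Delta\mathbf 1_{\{x\}}$. At most $d/4$ arms have $w_t(x)>4R/d$ for some $t$. All other arms satisfy the condition.

(b) Choose a prime $q\in[\sqrt d/2,\sqrt d]$. As in the designs of [19], let the arms be the indicator vectors in $\mathbb R^{q^2}$ of the graphs of the $q^4$ polynomials of degree at most 3 over $\mathbb F_q$. Let $\Delta=\min\{1,\epsilon q/24\}$ and $f_x(y)=\Delta\langle x,y\rangle/q$.

Distinct graphs share at most three points, so $\|f_x\|_{w_t}\le\Delta(w_t(x)+3/q)$. At most $Rq\le4q^3\le q^4/4$ arms have $w_t(x)>1/q$ for some $t$. All other arms satisfy the condition. □

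## Appendix C: Proof of Lemma 4

Write $\Sigma_p=\sum_xp(x)xx^\top$, and take inverses on the span of $X$. We use two published results.

- **Kiefer and Wolfowitz [20].** There is a distribution $\pi$ on $X$ such that $\Sigma_\pi$ is invertible on this span and $x^\top\Sigma_\pi^{-1}x\le d$ for all $x\in X$.
- **Batson, Spielman and Srivastava [21].** For finitely many vectors $v_i\in\mathbb R^n$ with $A=\sum_iv_iv_i^\top$, there are weights $c_i\ge0$, at most $4n$ of them nonzero, such that $A\preceq\sum_ic_iv_iv_i^\top\preceq9A$.

Let $\bar p=(p+\pi)/2$. Apply the second result to the vectors $\sqrt{\bar p(x)}\,(x,1)\in\mathbb R^{d+1}$, and put $\omega(x)=c_x\bar p(x)$. The two diagonal blocks give
$$\sum_x\omega(x)xx^\top\succeq\Sigma_{\bar p},\qquad\sum_x\omega(x)\le9.$$

List each arm $\lceil2d\,\omega(x)\rceil$ times. This uses at most $18d+4(d+1)\le N$ entries. Fill the remaining entries with arbitrary arms. Then
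$$V=\sum_jy_jy_j^\top\succeq d\,\Sigma_p+d\,\Sigma_\pi.$$

Set $a_j(x)=x^\top V^{-1}y_j$. We have $\sum_ja_j(x)y_j=x$ and $\sum_ja_j(x)^2=x^\top V^{-1}x\le1$. Moreover,
$$\sum_xp(x)a_j(x)^2=y_j^\top V^{-1}\Sigma_pV^{-1}y_j\le\frac{y_j^\top V^{-1}y_j}d\le\frac1d.$$
The last assertion of the lemma follows by Cauchy–Schwarz. □
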